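# Training-Time Batch Normalization Makes Piecewise-Affine Networks Identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

The affine-region partition of a network with batch normalization (BN) is defined by freezing the statistics of a mini-batch and evaluating the network outside that mini-batch. Training never performs this evaluation. We ask whether the map that training does evaluate, from a mini-batch to its outputs, determines the partition. We consider ReLU and leaky ReLU networks of any depth and widths, and call a batch admissible if every hidden unit cuts it and its outputs take at least three values. For almost every parameter, the outputs on an arbitrarily small neighborhood of one admissible batch determine the widths and all the weights up to the standard symmetries, among all networks with no more layers and no more units. No network with fewer layers or fewer units reproduces these outputs. The whole training-time map also determines the standardized offsets, and hence every frozen-batch partition, if the hidden widths are nondecreasing or the batch size is large. For hidden widths at least two and batch size at least three, admissible batches exist near almost every standard initialization. For batch size two, identifiability fails. The proof recovers the layers from the field generated by the outputs, and the units from the poles of the batch variances.

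## 1 Introduction

A network with batch normalization (BN; Ioffe and Szegedy, 2015) computes more than one function. During training it sends a mini-batch to the outputs of its examples, normalizing each unit with the statistics of that same mini-batch. We call this the *training-time map*. If the statistics of a reference mini-batch are held fixed, the network becomes a continuous piecewise-affine (CPA) function of a single input, the *frozen-batch map*. Qi et al. (2026) describe the switching hyperplanes of this second map through standardized offsets, count its affine regions near the data, and propose this geometry as a function-level account of BN.

The two maps agree by construction only at the examples of the reference mini-batch. Elsewhere the frozen-batch map is defined through the parameters, and ReLU networks are known to have hidden parameter symmetries. Two networks could therefore give the same outputs on every mini-batch, and so the same loss on every data set, while having different partitions. Section 5 shows that this does happen for batches of size two. We therefore ask:

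> *Does the training-time map determine the partition?*

The usual approach to ReLU identifiability reads the parameters from the breakpoints of the function. It is poorly suited to this question. The switching sets of the training-time map are curved hypersurfaces in the space of batches, and a small neighborhood of a batch typically meets none of them.

We use the smooth part of the map instead. For a fixed activation pattern, each hidden unit contributes one square root, its batch standard deviation, and these roots are nested according to depth. We show that the network can be read from this nested radical. This gives four results.

- **A neighborhood of one batch determines all weights.** For almost every parameter and every admissible batch, we describe exactly which networks of no greater size have the same outputs nearby. They have the same widths, weights and activation pattern, and their offsets solve an explicit linear system (Theorem 9). The competing network need not be generic.

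- **The training-time map determines the partition.** Given an admissible batch, the offsets are determined as well if the hidden widths are nondecreasing. For arbitrary widths they are determined at all large batch sizes (Theorem 10). Local region counts are then invariants of the function computed in training.

- **Depth and size cannot be reduced.** No BN network with fewer hidden layers, however wide, agrees with the given one on an open set of admissible batches. The same holds for networks with fewer hidden units, however deep (Theorem 8).

- **Admissibility is mild and cannot be dropped.** It can be checked in one forward pass. Admissible batches exist near almost every initialization, at every depth, when the hidden widths are at least two (Proposition 1). Each of its two conditions is needed (Section 5).

Section 2 discusses earlier work and Section 3 sets up the framework. Section 4 contains the results and proofs, and Section 5 gives counterexamples. Sections 6–8 cover interpretation, limitations and conclusions.

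## 2 Related Work

The question links the geometry of BN with parameter identifiability. We know of no earlier identifiability theorem for the training-time map.

### 2.1 Batch Normalization at the Function Level

Balestriero and Baraniuk (2022) show that BN with zero shift places the hyperplanes of a layer through the batch centroid. They also note that the scale $\gamma$ can be absorbed into other parameters. Qi et al. (2026) treat learned shifts and derive exact local region counts. Both works start from the parameters and describe the partition, whereas we start from the outputs. Yang et al. (2019) analyze the training-time map of wide random networks, and Wu and Johnson (2021) study practical discrepancies between training and inference.

### 2.2 Identifiability of Neural Networks

Fefferman (1994) recovers generic tanh networks from the complex singularities of their output, an approach extended by Vlačić and Bölcskei (2019). The idea of reading a network from its singularities comes from this work. Algebraic methods give identifiability for polynomial networks (Usevich et al., 2025; Kohn et al., 2026). All these results concern activations applied to one example at a time.

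For ReLU networks without BN, sufficient conditions are due to Rolnick and Kording (2020), Phuong and Lampert (2020) and Grigsby et al. (2023). The last paper also reports experiments in which the fraction of initializations without hidden symmetries falls with depth. The strongest general result we know is that of Grillo and Montúfar (2026): every architecture with input and hidden widths at least two has an open set of identifiable parameters. They also exhibit open sets of minimal parameters that are not identifiable, and prove a depth hierarchy against generic shallower networks.

Our theorems concern a different map, so they neither imply nor follow from these results. For this map the conclusions are stronger in kind. They hold for almost every parameter with an admissible batch, the weights are determined locally, and the depth hierarchy allows arbitrary competitors.

Three further ideas are borrowed. Proving square roots independent by exhibiting a simple prime divisor is standard for iterated polynomials (Odoni, 1985; Stoll, 1992). Galois groups are the classical tool for the nesting depth of radicals (Landau, 1992). The dimension count in Corollary 12 follows Sontag (2002).

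## 3 Preliminaries and Algebraic Framework

### 3.1 Networks and standard symmetries

**Notation.** A batch is a matrix $X\in\mathbb R^{M\times D_0}$ with one example per row, and $M\ge3$ unless stated otherwise. Let $\mathbf 1\in\mathbb R^M$ be the all-ones vector and $C=I-\mathbf 1\mathbf 1^\top/M$. The network is fully connected, with $L\ge1$ hidden layers of widths $D_1,\dots,D_L$ and $N=D_1+\dots+D_L$ hidden units. We fix the BN constant $\varepsilon>0$ and the activation $\sigma(t)=\max(t,\alpha t)$, with $0\le\alpha<1$.

**Normal form.** A hidden unit computes $\sigma(\gamma y+\beta)$, where $y$ is its standardized pre-activation and $\gamma\ne0$. Its raw bias cancels. We move the sign of $\gamma$ into the incoming weights and $|\gamma|$ into the outgoing weights. Then $\gamma=1$, and $\delta=-\beta$ is the standardized offset of Qi et al. (2026).

All networks are taken in this form, with parameter $\theta=(W,\delta,b)$, where $b$ is the output bias. The only remaining standard symmetry is permutation of the units within a hidden layer. Rescaling a row of weights is not a symmetry, because $\varepsilon>0$.

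### 3.2 The training-time map and its branches

**Forward pass.** Let $h^{(0)}_j=y^{(0)}_j$ be the $j$th column of $X$. For $l=1,\dots,L$, set

$$
\begin{gathered}
z^{(l)}_k=C\sum_jW^{(l)}_{kj}h^{(l-1)}_j,\qquad
Q^{(l)}_k=\frac{\|z^{(l)}_k\|^2}{M}+\varepsilon,\qquad
s^{(l)}_k=\sqrt{Q^{(l)}_k},\\
y^{(l)}_k=z^{(l)}_k/s^{(l)}_k,\qquad
h^{(l)}_k=\sigma\bigl(y^{(l)}_k-\delta^{(l)}_k\mathbf 1\bigr).
\end{gathered}\tag{1}
$$

The training-time map $F_\theta(X)$ has columns $\sum_jW^{(L+1)}_{kj}h^{(L)}_j+b_k\mathbf 1$. The frozen-batch map applies the same network to one input, using the means and variances of a reference batch. We write $y_{j,i}$ for the entry of $y_j$ at example $i$, and omit layer superscripts when they are clear.

**Admissible batches.** A batch $X$ is *admissible* for $\theta$ if

- **(A1)** every hidden unit cuts it, meaning that $y_j-\delta_j\mathbf 1$ has a positive and a negative entry;
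- **(A2)** $F_\theta(X)$ has at least three distinct rows.

Admissibility is an open condition on $(\theta,X)$.

**Patterns and branches.** Unit $j$ is active on example $i$ if $y_{j,i}>\delta_j$. Its *gate* $A_j$ is the diagonal matrix with entry $1$ at active examples and $\alpha$ elsewhere. The list of all gates is the *pattern*. A pattern is admissible if it occurs at an admissible batch for some parameter. Its gates are then not multiples of $I$.

Fix a pattern and replace $\sigma(y_j-\delta_j\mathbf 1)$ in (1) by $A_j(y_j-\delta_j\mathbf 1)$. We call the resulting functions the *branch* of that pattern and keep the same symbols for them. Since $\varepsilon>0$, they are real analytic in $(\theta,X)$ everywhere. They agree with (1) wherever the pattern occurs. For $1\le l<L$,

$$
z^{(l+1)}_k=\sum_jW^{(l+1)}_{kj}\frac{u_j}{s_j}-p^{(l+1)}_k,\qquad
u_j:=CA_jz_j,\qquad
p^{(l+1)}_k:=\sum_jW^{(l+1)}_{kj}\delta_jCA_j\mathbf 1,
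\tag{2}
$$

where $j$ runs over layer $l$. We use the notation $u_j$ in layer $L$ as well. It follows that

$$
MQ^{(l+1)}_k=\sum_{j,j'}W_{kj}W_{kj'}\frac{\langle u_j,u_{j'}\rangle}{s_js_{j'}}
-2\sum_jW_{kj}\frac{\langle u_j,p_k\rangle}{s_j}+\|p_k\|^2+M\varepsilon .
\tag{3}
$$

### 3.3 Algebraic tools

**Semialgebraic sets.** The map $(\theta,X)\mapsto F_\theta(X)$ and its branches are semialgebraic, and so is every set defined from them by a first-order formula. A semialgebraic subset of $\mathbb R^m$ with empty interior has dimension less than $m$ and is null. The dimension of a semialgebraic set is at least that of its projection, and exceeds it by at most the largest dimension of a fiber (Bochnak et al., 1998). In particular, every nonempty open set of batches contains a ball on which two given networks both have constant patterns.

**Places.** Let $K_0=\mathbb C(X)$ be the field of rational functions in the entries of $X$. A *place* of a finite extension $E$ of $K_0$ is the order of vanishing $v:E^\times\to\mathbb Z$ along a prime divisor of the normalization of $\mathbb P^{MD_0}$ in $E$. It is a *zero* of $f$ if $v(f)>0$ and a *pole* if $v(f)<0$. We set $v(0)=\infty$ and use three standard facts (Hartshorne, 1977).

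- **(P1)** A nonzero function has finitely many zeros and poles. A function without poles is constant, so a nonconstant function has a zero.
- **(P2)** Each place of a finite extension of $E$ restricts to a positive multiple of a place of $E$, and every place of $E$ arises in this way.
- **(P3)** If $q\in E$ is nonconstant, then for all but finitely many $\lambda\in\mathbb C$ every zero of $q+\lambda$ has order one.

Fact (P3) is generic smoothness (Hartshorne, 1977, Corollary III.10.7), applied to $q$ away from its poles and from the singular locus, which has codimension at least two.

**Square roots.** Suppose that no product of a nonempty subfamily of $f_1,\dots,f_r\in E$ is a square in $E$. Then the $2^r$ squarefree monomials in the $\sqrt{f_i}$ form a basis of $E(\sqrt{f_1},\dots,\sqrt{f_r})$ over $E$, and so do their reciprocals. The Galois group consists of all sign changes of the roots. This is Kummer theory (Lang, 2002, Section VI.8).

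## 4 Identifiability under Training-Time BN

The argument has three parts. Section 4.1 derives the linear-algebraic consequences of admissibility. Sections 4.2–4.3 describe the square roots and poles of a generic branch. Sections 4.4–4.5 compare that branch with an arbitrary second network.

### 4.1 Admissible batches

The standard initialization has $\delta=0$. We first show that admissible batches exist around it.

**Proposition 1 (Admissibility near initialization).** *Let all hidden widths be at least two. For almost every $W$ there is $r>0$ such that every $(W,\delta,b)$ with $\|\delta\|_\infty<r$ has an admissible batch.*

*Proof.* By openness it suffices to take $\delta=0$. A unit with $z_k\ne0$ then cuts the batch, and $Ch_k\neq0$.

Fix inputs $a\ne a'$. For $t\in[0,1]$, let $X(t)$ have first row $a$, second row $(1-t)a+ta'$ and all other rows $a'$. Let $H^{(l)}(t)$ be the matrix with columns $h^{(l)}_j$.

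For almost every $W$ we have $CH^{(l)}(t)\ne0$ for all $l$ and $t$. Indeed, suppose this holds at layer $l-1$. For each $t$, the matrices $W^{(l)}$ that make all $z^{(l)}_k$ vanish form a subspace of codimension at least $D_l\ge2$. The union of these subspaces over $t$ is semialgebraic of positive codimension. Discarding countably many more null sets, we may assume that at every rational $t$ all $z_k$ are nonzero and the output layer separates the distinct rows of $H^{(L)}(t)$.

Consider the three closed sets of $t$ on which two of the first three rows of $H^{(L)}(t)$ coincide. They are pairwise disjoint, since $CH^{(L)}(t)\neq0$. One contains $0$ and another contains $1$. By connectedness they do not cover $[0,1]$, and a rational $t$ outside them gives an admissible batch. ∎

A ReLU layer merges all examples on which none of its units is active. To record this, fix an admissible pattern. Call an example *silent* at layer $l$ if its entry in every gate of that layer is zero, which requires $\alpha=0$.

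Let $\Pi_1$ be the partition of the examples into singletons. Obtain $\Pi_{l+1}$ from $\Pi_l$ by merging the blocks that contain examples silent at layer $l$. Let $V_l$ be the space of vectors with sum zero that are constant on the blocks of $\Pi_l$. Thus $V_{l+1}\subseteq V_l$.

By induction on $l$, the branch functions $z^{(l)}_j$ take values in $V_l$, the gates of layer $l$ are constant on the blocks of $\Pi_l$, and $p^{(l+1)}_k\in V_{l+1}$. Examples in one block have equal outputs. By (A2), each of $\Pi_1,\dots,\Pi_L$ therefore has at least three blocks.

**Lemma 2 (Nondegenerate branches).** *There is an open dense set $\Theta_0$ of parameters on which the following hold for every admissible pattern and every hidden layer $l$.*

- **(G1)** *The weights of the network are nonzero and pairwise distinct.*
- **(G2)** *The range of each $z^{(l)}_j$ has nonempty interior in $V_l$.*
- **(G3)** *No function $\langle u_j,u_{j'}\rangle$, including those with $j=j'$, vanishes identically. If $l<L$, neither does any $\langle u_j,p^{(l+1)}_k\rangle$.*

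*Proof.* There are finitely many patterns, so it suffices to show that each condition follows from the nonvanishing of finitely many nonzero analytic functions of $\theta$. This is clear for (G1).

The operator $T_l=C\sum_jA^{(l)}_j$ maps $V_l$ onto $V_{l+1}$. If no example is silent, it is positive definite on $V_l=V_{l+1}$. Otherwise a vector of $V_l$ can take arbitrary values on the nonsilent blocks, and surjectivity follows.

Take $\delta=0$ and all weights equal to $1$. Then $z^{(l)}_j$ does not depend on $j$, and its differential at $X=0$ is

$$
X\longmapsto\varepsilon^{-(l-1)/2}\,T_{l-1}\cdots T_1\,CX(1,\dots,1)^\top .
$$

This map is onto $V_l$, so a suitable Jacobian minor gives (G2).

At the same parameter, $\langle u_j,u_{j'}\rangle$ is the quadratic form $z\mapsto\langle CA_jz,CA_{j'}z\rangle$, evaluated on a set with interior in $V_l$. Let $P$ be the orthogonal projector onto $V_l$. It agrees with $C$ on vectors constant on blocks. Its entries are $-1/M$ or $1/|B|-1/M$, with $B$ a block, so none is zero. The trace of the form on $V_l$ is

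$$
\operatorname{tr}(PA_jPA_{j'})=\sum_{i,i'}P_{ii'}^2(A_j)_{ii}(A_{j'})_{i'i'}>0 .
$$

Hence $\langle u_j,u_{j'}\rangle$ is nonzero at some batch, and its value there is the required analytic function.

Finally, $\langle u_j,p_k\rangle=\langle z_j,A_jp_k\rangle$. If this vanishes identically, (G2) and $p_k\in V_l$ give $\langle p_k,A_jp_k\rangle=0$. The latter is a polynomial in $\theta$, and it is positive when $p_k=CA_j\mathbf 1$. ∎

The next lemma is where three blocks are needed.

**Lemma 3 (A variance determines its gate).** *Let $A,A'$ be gates constant on the blocks of $\Pi_l$, with $A$ not a multiple of $I$. If $\|CA'z\|^2=c\|CAz\|^2$ on $V_l$ for some $c>0$, then $A'=A$.*

*Proof.* For distinct blocks $B,B'$ let $e=\mathbf 1_B/|B|-\mathbf 1_{B'}/|B'|$ and $\rho_A(B,B')=\|CAe\|^2/\|e\|^2$. This ratio is $1$ if both blocks are active and $\alpha^2$ if both are inactive. Otherwise it lies strictly between these values, because

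$$
\alpha\|e\|^2<\langle e,Ae\rangle=\langle e,CAe\rangle\le\|e\|\,\|CAe\|,\qquad \|CAe\|\le\|Ae\|<\|e\|.
$$

With at least three blocks, $\rho_A$ is nonconstant. So is $\rho_{A'}=c\rho_A$, and hence $A'$ is not a multiple of $I$.

If both gates have at least two active blocks, the maximizing pairs identify their active sets, and $A=A'$. If both have at least two inactive blocks, the minimizing pairs do the same.

In the remaining case one gate has exactly one active block and the other has exactly one inactive block. If $\alpha=0$, the ratio of the first vanishes on some pair and that of the second on none. If $\alpha>0$, all blocks are singletons. The maximizing pairs of the first gate then cover all examples, while those of the second miss one. Both cases contradict proportionality. ∎

### 4.2 The tower of batch standard deviations

Fix an admissible pattern. Inside the fraction field of the complex-valued real-analytic functions of $X$, define

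$$
K_l:=K_{l-1}\bigl(s^{(l)}_1,\dots,s^{(l)}_{D_l}\bigr).
$$

Then $Q^{(l)}_k$ and the entries of $z^{(l)}_k$ lie in $K_{l-1}$. Let $E_l$ be the Galois closure of $K_l$ over $K_0$. Let $\mathcal Q_l$ be the family of functions $\varphi(Q^{(l)}_k)$, indexed by the units $k$ and the $K_0$-embeddings $\varphi:K_{l-1}\to E_{l-1}$. We impose one more condition at layer $l$, on the places of $E_{l-1}$.

- **(G4)** Every member of $\mathcal Q_l$ has a zero. At each of its zeros it has order one and all other members have order zero. Moreover, no zero of $Q^{(l)}_k$ is a zero of $\|u^{(l)}_k\|^2$.

We call $\theta\in\Theta_0$ *generic* if (G4) holds for all hidden layers and all admissible patterns.

**Lemma 4 (Structure of the tower).** *Let $\theta\in\Theta_0$ satisfy (G4) at layer $l$.*

1. *The square roots of the members of $\mathcal Q_l$ generate $E_l$ over $E_{l-1}$, with degree $2^{\#\mathcal Q_l}$. In particular, $[K_l:K_{l-1}]=2^{D_l}$.*
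2. *If $f\in K_l\setminus K_{l-1}$, then $K_0(f)\supsetneq K_{l-1}$.*
3. *If $l<L$, each $Q^{(l+1)}_k$ generates $K_l$ over $K_0$. If $l=L$, the entries of the branch of $F_\theta$ generate $K_L$ over $K_0$.*

*Proof.* By (G4), every product of a nonempty subfamily of $\mathcal Q_l$ has a zero of order one, so it is not a square. Kummer theory gives item 1.

For item 2, write $f=\sum_Sf_Ss_S$, with $f_S\in K_{l-1}$ and $s_S=\prod_{k\in S}s_k$. Let $\varphi$ be a $K_0$-embedding of $K_l$ that fixes $f$, and suppose that it moves an element of $K_{l-1}$. Then the $Q_k$ and $\varphi(Q_k)$ are $2D_l$ different members of $\mathcal Q_l$. By item 1, the elements $1$, $s_S$ and $\varphi(s_S)$, for $S\ne\varnothing$, are linearly independent over $E_{l-1}$. The identity $f=\varphi(f)$ now forces $f\in K_{l-1}$, a contradiction. Thus every embedding that fixes $f$ fixes $K_{l-1}$, which means $K_{l-1}\subseteq K_0(f)$.

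For item 3, the coefficient of each $1/s_j$ in (3) is nonzero by (G1) and (G3). So no nontrivial sign change fixes $Q^{(l+1)}_k$. By item 2 the field it generates contains $K_{l-1}$, and by the Galois correspondence that field is $K_l$. The same argument applies to the first output column, in which the coefficient of $1/s_j$ is the nonzero vector $W^{(L+1)}_{1j}A_jz_j$. ∎

**Lemma 5 (Density).** *Generic parameters are dense.*

*Proof.* Start in $\Theta_0$, and suppose that (G4) has been arranged below layer $l$. Put $q_k=\|z^{(l)}_k\|^2/M$. This function is nonconstant, and its images $\varphi(q_k)$ under different embeddings are distinct. For $l=1$ this is clear, and for $l>1$ it follows from Lemma 4(3).

Multiply row $k$ of $W^{(l)}$ by a number $\tau$ close to $1$. Then $\varphi(Q_k)$ becomes $\tau^2(\varphi(q_k)+\varepsilon/\tau^2)$. Its poles and the zeros of $\|u_k\|^2$ do not depend on $\tau$. A given place is a zero of $\varphi(Q_k)$ for at most one $\tau>0$.

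Treat the rows in order. By (P1) and (P3), for all but finitely many $\tau$ the zeros of each $\varphi(Q_k)$ have order one and avoid the following finite sets:

- the poles of all members of $\mathcal Q_l$;
- the zeros of the members belonging to earlier rows;
- the zeros of $\|u_k\|^2$;
- the zeros of $\varphi(q_k)-\psi(q_k)$ for $\psi\ne\varphi$.

The last item excludes common zeros of $\varphi(Q_k)$ and $\psi(Q_k)$. This gives (G4) at layer $l$, simultaneously for the finitely many patterns. The lower layers are unchanged, and the parameter stays in the open set $\Theta_0$. ∎

**Remark 1 (From generic to almost every).** We prove Theorems 8 and 9 for generic $\theta$. For a fixed batch size and a fixed competing architecture, each conclusion is a first-order statement about $\theta$. Its failure set is therefore semialgebraic. By Lemma 5 this set has empty interior, so it is null. A countable union covers all batch sizes and competing architectures.

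### 4.3 Poles of the batch variances

On real batches the variances $Q_k$ are at least $\varepsilon$, but they have complex zeros. Each normalization creates poles at these zeros and cancels the poles inherited from the preceding layer. For a place $v$, put

$$
m_l(v):=\min\Bigl\{0,\ \min_{j,i}v\bigl(y^{(l)}_{j,i}\bigr)\Bigr\}.
$$

A polynomial of degree at most $d$ in the entries of $y^{(l)}$ has order at least $d\,m_l(v)$.

**Lemma 6 (Variances have poles of maximal order).** *Let $\theta$ be generic. For every hidden unit $(l,k)$ and every place $v$ of $E_L$,*

$$
\min\bigl\{0,\,v(Q^{(l)}_k)\bigr\}=2\,m_{l-1}(v).\tag{4}
$$

*Moreover, at a zero of $Q^{(l)}_j$, the vectors $z^{(l)}_j$ and $y^{(l)}_{j'}$, $j'\ne j$, have no pole.*

*Proof.* For $l=1$, the function $Q_k$ is a polynomial in $X$ of degree exactly two. Both sides of (4) vanish except above the hyperplane at infinity, where they agree.

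Assume (4) at layer $l$. If $v(Q_j)\le0$, then $v(s_j)=m_{l-1}(v)\le v(z_{j,i})$ for all $i$, so $y_j$ has no pole. If $v(Q_j)>0$, then $m_{l-1}(v)=0$, so $z_j$ has no pole. By (G4) the second case occurs for at most one $j$. This proves the last assertion at layer $l$.

Now let $l<L$. If $v$ is a zero of no $Q^{(l)}_j$, both sides of (4) vanish at layer $l+1$. If it is a zero of $Q^{(l)}_j$, then $m_l(v)\ge-v(s_j)$, and (2) gives

$$
Ms_j^2\,Q^{(l+1)}_k=W_{kj}^2\|CA_jz_j\|^2+(\text{a function of positive order at }v).\tag{5}
$$

The first term on the right has order zero by (G1) and (G4). Hence

$$
-2v(s_j)=v(Q^{(l+1)}_k)\ge2m_l(v)\ge-2v(s_j),
$$

which proves (4) at layer $l+1$. ∎

By (P2), identity (4) also holds at the places of $E_{l-1}$.

**Lemma 7 (A variance is determined by its zeros).** *Let $\theta$ be generic, and let $R$ be a polynomial of degree at most two in the entries of $y^{(l-1)}$. If $R$ vanishes at every zero of $Q^{(l)}_k$, then $R$ is a constant multiple of $Q^{(l)}_k$.*

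*Proof.* Let $v$ be a place of $E_{l-1}$. If $v$ is a zero of $Q_k$, then $v(R)\ge1=v(Q_k)$. Otherwise (4) gives $v(R)\ge2m_{l-1}(v)=v(Q_k)$. So $R/Q_k$ has no pole, and (P1) applies. ∎

### 4.4 Identification near one batch

Primes denote the objects of a second network, with the same $\alpha$, $\varepsilon$ and input and output dimensions. Its parameter $\theta'$ is arbitrary. Admissibility always refers to $\theta$.

**Theorem 8 (Depth and size are minimal).** *For almost every $\theta$, if $F_{\theta'}=F_\theta$ on a nonempty open set of admissible batches, then $L'\ge L$ and $N'\ge N$.*

*Proof.* Shrink the set so that both patterns are constant. The two output branches then agree everywhere by analyticity. Lemma 4 gives $K_L\subseteq K'_{L'}$, and so

$$
2^N=[K_L:K_0]\le[K'_{L'}:K_0]\le2^{N'}.\tag{6}
$$

For the depth, we construct $g\in\operatorname{Gal}(E_l/K_0)$ such that $g^r$ fixes $K_l$ pointwise exactly when $2^l$ divides $r$. The case $l=0$ is trivial.

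Given such a $g$ at level $l-1$, put $n=2^{l-1}$. Then $g$ permutes $\mathcal Q_l$, and $Q^{(l)}_1$ lies on a cycle of length $n$. Fix a square root of each member. An extension of $g$ to $E_l$ sends each fixed root to plus or minus the fixed root of its image. By Lemma 4(1), every choice of signs occurs. Choose signs with product $-1$ along this cycle. Then $g^n(s_1)=-s_1$, while $g^{2n}$ fixes $K_l$. This completes the induction.

Extend the final $g$ to an algebraic closure containing $K'_{L'}$. An automorphism that fixes $K'_{l-1}$ can only change the signs of the generators of $K'_l$, so its square fixes $K'_l$. Hence $g^{2^{L'}}$ fixes $K'_{L'}\supseteq K_L$, and $L'\ge L$. ∎

By contrast, every frozen-batch map is computed by a ReLU network with at most $\lceil\log_2(D_0+1)\rceil$ hidden layers, as is every CPA function (Arora et al., 2018).

**Theorem 9 (Exact local identification).** *For almost every $\theta$ the following holds. Let $\theta'$ have at most $L$ hidden layers and at most $N$ hidden units. Let $U$ be an open ball of admissible batches on which both patterns are constant. Then $F_{\theta'}=F_\theta$ on $U$ if and only if the architectures agree and, after a permutation of hidden units,*

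1. *$W'=W$ in every layer;*
2. *the two patterns on $U$ are equal;*
3. *for every $1\le l\le L$ and every $k$, the vector*
$$
\sum_jW^{(l+1)}_{kj}\bigl(\delta'^{(l)}_j-\delta^{(l)}_j\bigr)A^{(l)}_j\mathbf 1\tag{7}
$$
*is a multiple of $\mathbf 1$, equal to $(b'_k-b_k)\mathbf 1$ when $l=L$.*

*In that case $y'_j=y_j$ on $U$ for every hidden unit.*

*Proof.* Conditions 1–3 give $p'_k=p_k$. By (2) they give $y'_j=y_j$ layer by layer, and then equal outputs. For the converse, suppose $F_{\theta'}=F_\theta$ on $U$.

*Step 1: the layers agree.* Theorem 8 gives $L'=L$ and $N'=N$. Equality in (6) gives $K'_L=K_L$ and $[K'_l:K'_{l-1}]=2^{D'_l}$ for all $l$.

Suppose $K_0\subseteq K\subsetneq K_l$, and let $s\in K_L$ satisfy $s^2\in K$. Then $s\in K_l$. Otherwise Lemma 4(2), applied at the first layer whose field contains $s$, would give $K(s)\supsetneq K_l\supsetneq K$, although $[K(s):K]\le2$.

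By induction, this observation gives $K'_l\subseteq K_l$ for all $l$. If the inclusion were strict for some $l<L$, the observation would give $K'_{l+1}\subseteq K_l\subsetneq K_{l+1}$. Strictness would then persist up to $L$, which is impossible. Therefore $K'_l=K_l$ and $D'_l=D_l$.

*Step 2: the variances are proportional.* Suppose that $y'^{(l-1)}_j=\pm y^{(l-1)}_j$ for all $j$, as is trivially true for $l=1$. Let $Q'=s'^2$ belong to a unit in layer $l$ of the second network. Then $Q'$ is a polynomial of degree at most two in the entries of $y^{(l-1)}$.

Every sign change of $K_l/K_{l-1}$ sends $s'$ to $\pm s'$, and $s'\notin K_{l-1}$. Hence

$$
Q'=f^2\prod_{k\in S}Q_k,\qquad f\in K_{l-1},\quad S\neq\varnothing .
$$

Pick $k\in S$. At a zero of $Q_k$ in $E_{l-1}$, the order of $Q'$ is odd by (G4) and nonnegative by (4). So $Q'$ vanishes there, and Lemma 7 makes it a constant multiple of $Q_k$.

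Different primed units give different indices $k$, because $K'_l/K'_{l-1}$ has degree $2^{D_l}$. After permuting layer $l$, we obtain

$$
Q'_k=c_kQ_k,\qquad c_k>0.\tag{8}
$$

*Step 3: the first layer.* For $l=1$, evaluating (8) at $X=0$ gives $c_k=1$. The corresponding rows $w,w'$ of weights then satisfy $\|CXw'\|=\|CXw\|$ for all $X$. So $w'=\eta_kw$ and $y'_k=\eta_ky_k$, with $\eta_k=\pm1$.

*Step 4: gates and orientations.* Let $l<L$, and suppose that $y'_j=\eta_jy_j$ throughout layer $l$, with $\eta_j=\pm1$. The gates $A'_j$ are then constant on the blocks of $\Pi_l$. Step 2 gives (8) at layer $l+1$. Fix a unit $k$ of that layer, so that

$$
z'_k=\sum_j\eta_jW'_{kj}\frac{CA'_jz_j}{s_j}-p'_k .
$$

Multiply (8) by $Ms_j^2$ and expand both sides as in (5). This shows that

$$
R:=W'^2_{kj}\|CA'_jz_j\|^2-c_kW_{kj}^2\|CA_jz_j\|^2
$$

vanishes at every zero of $Q^{(l)}_j$. By Lemma 7, $R=\lambda Q^{(l)}_j$ for a constant $\lambda$. By (G2),

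$$
W'^2_{kj}\|CA'_jz\|^2-c_kW_{kj}^2\|CA_jz\|^2=\lambda\Bigl(\frac{\|z\|^2}{M}+\varepsilon\Bigr)\qquad\text{for all }z\in V_l .
$$

Taking $z=0$ gives $\lambda=0$. The second form on the left is nonzero by (G1) and (G3), so $W'_{kj}\ne0$. Lemma 3 now gives

$$
A'_j=A_j,\qquad W'^2_{kj}=c_kW_{kj}^2.\tag{9}
$$

At a batch in $U$, choose an active example $i$ and an inactive example $i'$ for this common gate. Then $y_{j,i}>y_{j,i'}$ and $\eta_jy_{j,i}>\eta_jy_{j,i'}$. Hence $\eta_j=1$.

*Step 5: the next weights.* Both sides of (8) now have an expansion (3) with the same $u_j$ and $s_j$. Compare the coefficients of $1/(s_js_{j'})$ for $j\ne j'$. By (G3), $W'_{kj}W'_{kj'}=c_kW_{kj}W_{kj'}$. Together with (9), this gives $W'_{kj}=\kappa W_{kj}$ for all $j$, where $\kappa^2=c_k$.

Next compare the coefficients of $1/s_j$. The vector $e=p'_k-\kappa p_k\in V_{l+1}$ satisfies $\langle z_j,A_je\rangle\equiv0$. By (G2) we may substitute $e$ for $z_j$, so $\langle e,A_je\rangle=0$ for every $j$. Thus $e$ vanishes on the nonsilent examples. It is constant on the silent ones and has sum zero, so $e=0$.

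It follows that $z'_k=\kappa z_k$, and (8) reduces to $\varepsilon=\kappa^2\varepsilon$. Hence $\kappa=\pm1$ and $y'_k=\kappa y_k$. Steps 4 and 5 can therefore be repeated with $\eta_k=\kappa$, until layer $L$ is reached.

*Step 6: the output layer.* Comparing the coefficients of $1/s^{(L)}_j$ in output column $k$ gives

$$
\eta_jW'_{kj}A'_jz_j=W_{kj}A_jz_j .
$$

By (G2), no entry of $z_j$ vanishes identically. So $A'_j$ is a positive multiple of $A_j$. Neither is then a multiple of $I$, so both have largest entry $1$ and they are equal. As in Step 4, $\eta_j=1$, and then $W'_{kj}=W_{kj}$.

All signs have now been shown to equal $1$. Therefore $W'=W$, the patterns agree and $p'_k=p_k$. The last equality is condition 3 for $l<L$. Equality of the outputs gives it for $l=L$. ∎

**Remark 2 (Offsets from one batch).** Suppose that in each layer the vector $\mathbf 1$ and the indicator vectors of the active sets are linearly independent. Since the weights are nonzero, (7) forces $\delta'=\delta$ and $b'=b$. One small ball of batches then determines the entire parameter.

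### 4.5 Offsets and the frozen-batch partition

Call $\theta$ *identifiable at batch size $M$* if every $\theta'$ with $L'\le L$, $N'\le N$ and $F_{\theta'}=F_\theta$ on all batches of size $M$ is a permutation of $\theta$.

**Theorem 10 (Identifiability).** *For almost every $\theta$ that has an admissible batch, of size $M_0$ say, the following hold.*

1. *If $D_1\le\dots\le D_L$, then $\theta$ is identifiable at batch size $M_0$.*
2. *For arbitrary widths, $\theta$ is identifiable at all sufficiently large batch sizes.*

*Proof of item 1.* By Theorem 9 we may assume $W'=W$. For $l<L$ the matrix $W^{(l+1)}$ has full column rank, outside a null set. Applying $C$ to (7) then gives $(\delta'_j-\delta_j)CA_j\mathbf 1=0$ for each $j$. So the offsets agree below layer $L$, and the two networks have the same $y^{(L)}$ on every batch.

For the last hidden layer, discard one more null set so that the following holds. For every pattern, admissible or not, and every $\xi\in\{-1,0,1\}^{D_L}$, the branch function

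$$
\sum_j\xi_jW^{(L+1)}_{1j}\,y^{(L)}_{j,1}\tag{10}
$$

is nonconstant whenever some $\xi_jy^{(L)}_{j,1}$ is nonconstant. Given the other parameters, this semialgebraic condition removes finitely many proper subspaces from the choices of the first output row.

Suppose $\delta'_j\ne\delta_j$ in layer $L$. Permuting an admissible batch shows that the continuous function $y_{j,1}$ of (1) takes values on both sides of $\delta_j$. It therefore takes infinitely many values on the open set $O$ where it lies strictly between $\delta_j$ and $\delta'_j$.

Split $O$ according to the pair of patterns. The interiors of these finitely many pieces have dense union in $O$, so $y_{j,1}$ is nonconstant on one of them. There the $(1,1)$ entry of $F_{\theta'}-F_\theta$ is a constant plus $1-\alpha$ times a function (10) with $\xi_j\ne0$. By analyticity it cannot vanish on that open set, a contradiction. Hence $\delta'=\delta$, and then $b'=b$.

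*Proof of item 2.* Let $X$ be admissible of size $M_0$. Form a batch of size $M$ from $M-1$ copies of examples of $X$, with multiplicities differing by at most one, and a last example $x$ in the convex hull of $X$.

As $M\to\infty$, its means and variances converge to those of $X$, uniformly in $x$. This follows by induction on the layers, since the representations of $x$ stay bounded. For large $M$ all these batches are therefore admissible, and each strict sign of $y_{j,i}-\delta_j$ at $X$ is preserved on the copies of example $i$.

Fix a hidden unit $j$, and move $x$ from an example where this sign is positive to one where it is negative. The values of $y_{j,M}$ on admissible batches thus fill a neighborhood of $\delta_j$.

By Theorem 9 we may assume $W'=W$. The weights are pairwise distinct, so the same permutation serves on every ball. If $\delta'_j\ne\delta_j$, the admissible batches with $y_{j,M}$ strictly between the two offsets form a nonempty open set. On a ball in this set, Theorem 9 gives $y'_j=y_j$ and $A'_j=A_j$, which is impossible. Hence $\delta'=\delta$ and $b'=b$. ∎

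**Corollary 11 (The partition is an invariant of the training-time map).** *Under Theorem 10, and among networks with $L'\le L$ and $N'\le N$, the training-time map determines the frozen-batch map of every reference batch. It also determines the switching set and all local region counts of that map. If $2\le D_1\le\dots\le D_L$, then for each $M\ge3$ this holds for almost every parameter in a neighborhood of almost every standard initialization.*

*Proof.* These objects are invariant under permutations of hidden units. The last claim follows from Proposition 1. ∎

The inference-time network is determined too, when its statistics are computed from given data at the parameter $\theta$. Finitely many observations suffice for the weights.

**Corollary 12 (Finitely many batches).** *Let $d$ be the number of parameters. For almost every $\theta$, and almost every choice of $d+1$ admissible batches, every network of the same architecture with the same outputs on these batches has the same weights up to permutation.*

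*Proof.* Let $m=MD_0$, and let $\Theta'$ be the semialgebraic set of parameters whose weights are not a permutation of $W$. For $\theta'\in\Theta'$, Theorem 9 shows that the admissible batches with $F_{\theta'}=F_\theta$ form a set of dimension at most $m-1$. The tuples of $d+1$ such batches, over all $\theta'\in\Theta'$, form a set of dimension at most $d+(d+1)(m-1)<(d+1)m$. ∎

## 5 Examples

The first two examples show that neither admissibility condition can be removed. The third shows that a frozen-batch map can carry less information than the training-time map.

**Batches of size two.** Let $M=2$ and $L\ge2$, so that (A2) fails. Each normalized vector has the form $y=(t,-t)$, and

$$
C\sigma(y-\delta\mathbf 1)=\tfrac12\bigl(\sigma(t-\delta)-\sigma(-t-\delta)\bigr)(1,-1)
$$

is odd in $t$. Negating the incoming and outgoing weights of a first-layer unit therefore preserves $F_\theta$ on every batch. It reflects the switching hyperplane of that unit through the batch centroid. When $\delta\ne0$, the hyperplane moves although the training-time map does not change.

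**A unit that cuts no batch.** Samuelson's (1968) inequality gives $|y_{j,i}|<\sqrt{M-1}$. A ReLU unit with $\delta_j>\sqrt{M-1}$ is thus never active in training, and its incoming weights do not affect $F_\theta$. In the first layer it still contributes a hyperplane to every frozen-batch partition. So without (A1), identifiability fails on an open set of parameters.

**A weight that the frozen-batch map hides.** Take ReLU, $D_0=1$, the batch $X=(-1,0,1)^\top$, small positive offsets, and

$$
W^{(1)}=\begin{pmatrix}1\\-1\end{pmatrix},\qquad
W^{(2)}=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
W^{(3)}=\begin{pmatrix}1&2\end{pmatrix}.
$$

This batch is admissible, so almost every nearby parameter is identifiable by Theorem 10.

In the frozen-batch map of $X$, the first-layer outputs $h_1,h_2$ have disjoint supports. The first unit of layer two computes $\sigma(W_{11}h_1+W_{12}h_2-t)/s$, with $t>0$ and $W_{12}<0$. This equals $\sigma(W_{11}h_1-t)/s$. We may therefore vary $W_{12}$, adjust the offset to preserve $t$, and adjust the output weight to compensate for $s$. The frozen-batch map is unchanged on all of $\mathbb R$, and the construction works for all nearby parameters. This is the hidden symmetry of units that are never co-active (Rolnick and Kording, 2020; Grigsby et al., 2023). The training-time map does not have it.

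## 6 Discussion

In a frozen network, a weight affects an input only along paths of active units. During training it also enters a batch variance, which affects every example on which the unit is active. This is why the last example becomes identifiable, and why a neighborhood containing no breakpoint can reveal every layer.

The results support a function-level reading of the geometry of Qi et al. (2026). Cuts and small standardized offsets, which control local refinement in their analysis, have a second role here. They are what allows the partition to be recovered from the function computed in training.

## 7 Limitations

**Exact observations.** We prove uniqueness from exact outputs. We give neither an efficient reconstruction algorithm nor a bound on its sensitivity to noise. Theorem 8 does not exclude approximation by smaller networks.

**Model and genericity.** The proofs cover fully connected ReLU and leaky ReLU networks and use $\varepsilon>0$. They do not treat $\varepsilon=0$. They also say nothing about a prescribed null set, such as the parameters with $\delta=0$ exactly.

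**Remaining cases.** When some hidden width decreases and the batch size is small, we characterize the offsets only through (7). We also leave open whether a deeper network with exactly $N$ hidden units can reproduce the training-time map.

## 8 Conclusion

For almost every BN network, the outputs near one admissible batch determine the architecture and all weights among networks of no greater size. With nondecreasing hidden widths or large batches, the training-time map determines the whole parameter, and with it every frozen-batch partition. Three examples per batch can suffice, while two do not in networks with at least two hidden layers. Stable reconstruction and the extension to convolutional layers remain open.
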